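# CURVATURE-FREE BANDIT CONVEX OPTIMIZATION ON RIEMANNIAN MANIFOLDS: OPTIMAL REGRET EXPONENTS FOR SMOOTH LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the regret exponents of adversarial bandit convex optimization with smooth losses when no curvature bound is assumed. The domain is any known compact geodesically convex subset of any complete Riemannian manifold. With two exact function values per round, smooth Lipschitz losses admit $\widetilde O(\sqrt T)$ regret on every such domain with nonempty interior. With one value per round and bounded smooth losses, the best rate that is uniform over manifolds of a fixed dimension $d\ge2$ is $\widetilde\Theta(T^{4/5})$. For Hölder smoothness of order $\beta>1$ it is $\widetilde\Theta(T^{(\beta+2)/(2\beta+1)})$. For smooth strongly convex losses with condition number $\kappa$, it is $\widetilde O(\kappa^{3/2}\sqrt T)$, which is sharp for large $\kappa$ and $T$. The upper bounds are polynomial in the dimension, hold against nonanticipating adversaries, and involve no curvature, injectivity radius, inradius or barrier. They rest on a finite set of comparators that dominates every point for all smooth convex functions at once, and whose size is bounded independently of the metric. The algorithms are explicit but not computationally efficient.

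## 1 INTRODUCTION

Regret bounds for bandit convex optimization on manifolds carry geometric constants. Existing analyses need curvature bounds, and often homogeneity or symmetry as well (Wang et al., 2023; Hu et al., 2023b; Sahinoglu & Shahrampour, 2025b; Wang & Shi, 2026). Our starting point is the barrier method of Anonymous (2026). For smooth losses it gives $\widetilde O(T^{2/3})$ one-point regret and $\widetilde O(\sqrt T)$ two-point regret. Both guarantees are conditional on the iterates remaining in a fixed interior region, and both depend on curvature and on derivatives of the logarithm map.

When the whole loss is revealed, curvature can be removed from the regret on Hadamard manifolds (Roux et al., 2025). We ask whether it can be removed under bandit feedback, and on all manifolds. For merely Lipschitz losses and one query per round it cannot, since the uniform regret is linear. For smooth losses it can, and we find the price in $T$.

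The first obstacle is the number of comparators. A hyperbolic disc of unit diameter has arbitrarily large covering numbers once its curvature is sufficiently negative. We use one-sided domination instead of covering. For smooth losses there are $\exp(\widetilde O(d/\epsilon))$ points such that every comparator is matched to within $\epsilon$ by one of them, for all losses simultaneously.

The second obstacle is estimation. Averaging a loss over a ball creates a convexity error that depends on curvature. We never average over a ball. Our one-point method queries along geodesics from a Fréchet mean to the comparators, so it needs convexity and smoothness only along individual geodesics.

**Contributions.**

(1) **One-point regret without geometric constants.** For bounded convex losses that are $\beta$-Hölder smooth along geodesics, we prove regret $\widetilde O(T^{(\beta+2)/(2\beta+1)})$. At $\beta=2$ the bound is $\widetilde O(d^{3/5}T^{4/5})$. For bounded smooth strongly convex losses we prove $\widetilde O((d\kappa)^{3/2}\sqrt T)$. The optimum may lie on the boundary.

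(2) **Square-root two-point regret on every manifold.** For smooth Lipschitz convex losses on a domain with nonempty interior, two exact values per round give $\widetilde O(d^{5/4}\sqrt T)$ regret.

(3) **Matching exponents.** Products of hyperbolic discs show that the exponents of $T$ and $\kappa$ in (1) are optimal among curvature-free bounds. A bounded unbiased gradient oracle forces regret $\Omega(T^{2/3})$ in the same uniform sense. Thus (2) cannot be obtained by the usual reduction of two-point feedback to stochastic gradients.

Appendix B compares these results with earlier work and credits the techniques we use.

## 2 PROBLEM SETUP

Let $\mathcal M$ be a complete connected smooth Riemannian manifold of dimension $d$, with distance $d_{\mathcal M}$ and exponential map $\mathrm{Exp}_x$.

**Assumption 1 (Domain).** *The set $\mathcal K\subset\mathcal M$ is nonempty and compact, and any two of its points are joined by at least one minimizing geodesic contained in $\mathcal K$.*

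Such a geodesic, parametrized on $[0,1]$, is a *segment*. Segments need not be unique. Let $V_x\subset T_x\mathcal M$ be the set of initial velocities of segments starting at $x$.

The learner knows $\mathcal M$, $\mathcal K$, the horizon $T\ge3$ and the parameters of the loss class. In round $t$ the adversary picks $f_t$, knowing the past but not the learner's fresh randomness. The learner picks $y_t\in\mathcal K$ and observes $f_t(y_t)$. We bound

$$\mathrm{Reg}_T=\mathbb E\Big[\sum_{t=1}^T f_t(y_t)-\min_{u\in\mathcal K}\sum_{t=1}^T f_t(u)\Big].$$

With two-point feedback the learner picks $y_t^+,y_t^-\in\mathcal K$, observes both values exactly, and pays their average. The regret is then written $\mathrm{Reg}_T^{(2)}$.

The expectation $\mathbb E_t$ conditions on the past and on $f_t$. All choices made by the algorithms are taken to be measurable. Constants $C,c$ are absolute, and $C_\beta,c_\beta$ depend only on $\beta$. For a distribution $p$ on a finite set, $\langle p,\ell\rangle$ denotes the mean of $\ell$.

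**Assumption 2 (Smooth losses).** *Fix $\beta>1$ and $B\ge1$, and put $k=\lceil\beta\rceil-1$. Each loss lies in the class $\mathcal F_\beta(B)$ of functions $f:\mathcal K\to[0,1]$ that are $C^k$ near $\mathcal K$ and have the following property. For every segment $\gamma$, the function $f\circ\gamma$ is convex and its $k$th derivative is $(\beta-k)$-Hölder with constant $B$.*

Let $P_{f,x}$ be the degree-$k$ Taylor polynomial of $f\circ\mathrm{Exp}_x$ at $0$. Taylor's theorem in one variable gives

$$|f(\mathrm{Exp}_x(sv))-P_{f,x}(sv)|\le Bs^\beta\qquad(v\in V_x,\ 0\le s\le1).\tag{1}$$

These polynomials lie in a space of dimension $m=\binom{d+k}{k}$.

**Assumption 3 (Well-conditioned losses).** *Each loss lies in the class $\mathcal S(\mu,H)$ of functions $f:\mathcal K\to[0,1]$ that are $C^1$ near $\mathcal K$ and are $\mu$-strongly convex and $H$-smooth along segments. That is, on a segment with initial velocity $v$, the difference quotients of $(f\circ\gamma)'$ lie in $[\mu\|v\|^2,H\|v\|^2]$. Here $\mu>0$ and $\kappa=H/\mu$.*

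Assumptions 2 and 3 are alternatives. Appendix A.1 relates them to the usual hypotheses.

## 3 CURVATURE-FREE GEOMETRY

The upper bounds use two facts about the domain. The first is that Fréchet means balance exactly, even on the boundary.

**Lemma 1 (Centering).** *Under Assumption 1, let $p$ be a finitely supported distribution on $\mathcal K$, and let $x$ minimize $\sum_z p(z)d_{\mathcal M}(x,z)^2$ over $\mathcal K$. For any choice of $v_z\in V_x$ with $\mathrm{Exp}_x v_z=z$, we have $\sum_z p(z)v_z=0$.*

*Proof.* Put $\bar v=\sum_z p(z)v_z$, and take $w$ in the support of $p$. Squared distance is at most the energy $\int_0^1\|\dot c\|^2$ of any connecting curve $c$, so the first variation formula gives

$$d_{\mathcal M}(\mathrm{Exp}_x(sv_w),z)^2\le\|v_z\|^2-2s\langle v_w,v_z\rangle+o(s).$$

The point $\mathrm{Exp}_x(sv_w)$ is feasible for $s\in[0,1]$. Minimality therefore gives $\langle v_w,\bar v\rangle\le0$. Averaging over $w\sim p$ gives $\|\bar v\|^2\le0$. □

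We call $(x,(v_z))$ a *center* of $p$. The second fact bounds the number of comparators that matter.

**Definition 1 (Dominating set).** *A finite set $Z\subset\mathcal K$ is $\epsilon$-dominating for a class $\mathcal F$ if for every $u\in\mathcal K$ there is a single $z\in Z$ with $f(z)\le f(u)+\epsilon$ for all $f\in\mathcal F$.*

**Proposition 1 (Small dominating sets).** *Under Assumption 1, let $0<\epsilon\le1$.*

*(a) $\mathcal F_\beta(B)$ has an $\epsilon$-dominating set with $\log|Z|\le C_\beta\, m\,(B/\epsilon)^{1/(\beta-1)}\log^2(2B/\epsilon)$.*

*(b) $\mathcal S(\mu,H)$ has an $\epsilon$-dominating set with $\log|Z|\le Cd\kappa\log^2(2\kappa/\epsilon)$.*

The points of $Z$ are endpoints of walks with short quantized steps. A walk aimed at $u$ need not end near $u$. Each step, however, contracts the excess over $u$ of every function in the class, up to a small error.

## 4 ALGORITHM AND ONE-POINT REGRET

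The learner keeps a distribution $p_t$ on a dominating set $Z$, with center $(x_t,(v_{t,z}))$. For a parameter $\delta\in(0,1]$, comparator $z$ is scored by

$$\ell_t(z)=f_t\big(\mathrm{Exp}_{x_t}(\delta v_{t,z})\big).$$

A *local model* consists of features $\psi_t(z)\in\mathbb R^m$, whose first coordinate is $1$, and tolerances $\varepsilon_t(z)\ge0$. Both are computed before the query. They must satisfy, for some unknown $\theta_t$,

$$|\ell_t(z)-\langle\theta_t,\psi_t(z)\rangle|\le\varepsilon_t(z)\qquad(z\in Z).\tag{2}$$

Under Assumption 2 we use the monomials of degree at most $k$ in $v_{t,z}$, and $\varepsilon_t\equiv B\delta^\beta$.

Comparators with equal tolerance form a *group*, and $A_t(z)$ is the group of $z$. Suppose there are at most $G$ groups, and set $M=Gm$. The vector $\phi_t(z)\in\mathbb R^M$ holds $\psi_t(z)$ in the block belonging to $A_t(z)$ and zeros elsewhere. Matrix inverses are taken on the span of these vectors.

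By the theorem of Kiefer & Wolfowitz (1960), there is a distribution $\pi_t$ on $Z$ whose second-moment matrix $\Pi_t$ is invertible on this span and satisfies $\phi_t(z)^\top\Pi_t^{-1}\phi_t(z)\le M$ for all $z$.

**Algorithm 1** Exponential weights along geodesics from the center

**Require:** $Z$, a local model, $\delta\in(0,1]$, $0<\eta\le1/(4M)$. Let $p_1$ be uniform on $Z$.

**for** $t=1,\dots,T$ **do**

1. Compute a center $(x_t,(v_{t,z}))$ of $p_t$, and then $\phi_t,\varepsilon_t,\pi_t$.
2. Set $q_t=(1-2\eta M)p_t+2\eta M\pi_t$ and $\Sigma_t=\sum_z q_t(z)\phi_t(z)\phi_t(z)^\top$.
3. Draw $z_t\sim q_t$, play $y_t=\mathrm{Exp}_{x_t}(\delta v_{t,z_t})$, and observe $f_t(y_t)$.
4. For every $z$, set
$$\hat\ell_t(z)=\phi_t(z)^\top\Sigma_t^{-1}\phi_t(z_t)\,f_t(y_t),\qquad s_t(z)=\phi_t(z)^\top\Sigma_t^{-1}\phi_t(z),$$
$$b_t(z)=2\varepsilon_t(z)\sqrt{q_t(A_t(z))\,s_t(z)}.$$
5. Set $c_t=\hat\ell_t-\eta s_t-b_t+4\sqrt m\,\varepsilon_t$ and $p_{t+1}\propto p_t e^{-\eta c_t}$.

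**end for**

Every query lies on a segment and is therefore feasible. Define the convexity slack

$$\Delta_t(z)=(1-\delta)f_t(x_t)+\delta f_t(z)-\ell_t(z)\ge0.$$

**Proposition 2 (Regret against a finite set).** *Suppose Assumption 1 and one of Assumptions 2 and 3 hold, and that (2) holds with $4\sqrt m\,\varepsilon_t\le1$. Let $\Lambda\ge\max\{1,\log|Z|\}$, $T\ge2M\Lambda$ and $\eta=\sqrt{\Lambda/(8MT)}$. Then*

$$\mathbb E\max_{z\in Z}\sum_{t=1}^T\Big[f_t(y_t)-f_t(z)+\frac{\Delta_t(z)-4\sqrt m\,\varepsilon_t(z)}{\delta}\Big]\le\frac{12}{\delta}\sqrt{M\Lambda T}.$$

**Theorem 1 (One-point regret).** *Under Assumptions 1 and 2, Algorithm 1 with the parameters of Appendix A.4 satisfies*

$$\mathrm{Reg}_T\le C_\beta\big(m^{2\beta-1}B^3T^{\beta+2}\big)^{1/(2\beta+1)}\log T.$$

*For $\beta=2$ this is $C(dB)^{3/5}T^{4/5}\log T$.*

**Theorem 2 (Well-conditioned one-point regret).** *Under Assumptions 1 and 3, Algorithm 1 with the parameters of Appendix A.4 satisfies*

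$$\mathrm{Reg}_T\le C\big(d\kappa\log(\kappa T)\big)^{3/2}\sqrt T.$$

*Proof sketch.* Lemma 1 and convexity give $f_t(x_t)\le\langle p_t,\ell_t\rangle$. Hence the true regret is at most $1/\delta$ times the regret in the scores $\ell_t$. By (1), the scores form a misspecified linear bandit, and Proposition 1 bounds the number of its arms. Table 1 lists the resulting terms. Under Assumption 3, the slack $\Delta_t$ pays for the misspecification at a value of $\delta$ independent of $T$. Full proofs are in Appendix A.

Table 1: The terms balanced in Theorem 1.

| Term | Origin | Tool |
|---|---|---|
| $\epsilon T$ | Restricting comparators to $Z$ | Proposition 1 |
| $\sqrt m\,B\delta^{\beta-1}T$ | Taylor remainder | Equation (1) |
| $\delta^{-1}\sqrt{m\Lambda T}$ | Estimating scores from one value | Proposition 2 |

## 5 TWO-POINT REGRET

Two nearby queries measure one directional derivative of $f_t$ at $x_t$ to any desired accuracy (Lemma 3). Write $g_t=\nabla f_t(x_t)$. We score comparators by the scalar surrogate $h_t(z)=\langle g_t,v_{t,z}\rangle$ used by Anonymous (2026).

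The standard bound for exponential weights on a single dominating set is $\epsilon T+\sqrt{T/\epsilon}$, which gives only $T^{2/3}$. We therefore use dominating sets at all scales together.

Let $Z_1\subset\dots\subset Z_J$, where $Z_j$ is $2^{-j}$-dominating. Let $Z_0=\{*\}$ be a formal symbol with $v_{t,*}=0$. A *chain* is an element of $Z_0\times\dots\times Z_J$. Its $j$th *link* is $(z_{j-1},z_j)$. For a link $a=(z,z')$, put $w_t(a)=v_{t,z'}-v_{t,z}$. For a distribution $p$ on chains, let $p^j$ be the law of the $j$th link.

Set

$$\lambda_j=\frac{2^{j-J}}{4\sqrt d},\qquad\eta_j=\frac{\lambda_j}{8Jd}.$$

The algorithm is written in units where $\operatorname{diam}\mathcal K\le1/2$ and $\|g_t\|\le1$.

**Algorithm 2** Chained weights with two queries

**Require:** $Z_1,\dots,Z_J$. Let $p_1$ be uniform on chains.

**for** $t=1,\dots,T$ **do**

1. Compute a center $(x_t,(v_{t,z})_{z\in Z_J})$ of the law of $z_J$ under $p_t$.
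2. Draw independently and uniformly a level $j\in[J]$, indices $i,i'\in[d]$, a sign $\sigma$ and a coin.
3. Take an orthonormal eigenbasis $e_1,\dots,e_d$ of $\sum_a p_t^j(a)w_t(a)w_t(a)^\top$. Subscripts $i,i'$ denote coordinates in this basis.
4. Set $\zeta=e_i$ on heads and $\zeta=e_i+\sigma e_{i'}$ on tails. Use the two queries to measure $\langle g_t,\zeta\rangle$.
5. Set $X_t^{j'}=0$ for $j'\ne j$. For a link $a$ of level $j$, with $w=w_t(a)$, set
$$X_t^j(a)=\begin{cases}2Jd\,\langle g_t,\zeta\rangle\,w_i&\text{on heads},\\ J\lambda_jd^2\sigma\,\langle g_t,\zeta\rangle^2\,w_iw_{i'}&\text{on tails}.\end{cases}$$
6. For every level $l$, set $c_t^l=\eta_l^{-1}\log(1+\eta_lX_t^l)$. Choose
$$p_{t+1}\in\arg\min_p\sum_{l=1}^J\Big[\langle p^l,c_t^l\rangle+\eta_l^{-1}\mathrm{KL}(p^l\,\|\,p_t^l)\Big].$$

**end for**

**Theorem 3 (Two-point regret).** *Suppose Assumption 1 holds and $\mathcal K$ has nonempty interior in $\mathcal M$ and diameter at most $D$. Suppose each $f_t$ is $C^1$ near $\mathcal K$, is convex and $H$-smooth along segments, and satisfies $\|\nabla f_t\|\le L$ on $\mathcal K$. Then Algorithm 2 with the parameters of Appendix A.5 satisfies*

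$$\mathrm{Reg}_T^{(2)}\le C\,d^{5/4}\sqrt{LD(LD+HD^2)\,T}\,\log^{5/2}T.$$

The exponent $1/2$ cannot be improved, even for linear losses on an interval with full information.

Domination is one-sided, so the points that dominate the optimum at different scales may have very different surrogates. When they do, one of those surrogates lies far below the optimum's true relative loss. That gap pays for the variance of the links. The tails branch estimates a squared link loss, which makes this cancellation available under bandit feedback.

## 6 LOWER BOUNDS

A curvature-free bound must hold on all domains at once, so the hard domain may depend on $T$.

**Theorem 4 (Lower bounds).** *In each case below there are a $d$-dimensional Hadamard manifold, a compact geodesically convex domain with nonempty interior and diameter $D$, and a randomized oblivious adversary that force the stated regret on every learner.*

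*(a) One-point feedback, $d\ge2$, losses in $\mathcal F_\beta(B)$, and $T\ge T_0(d,\beta,B)$:*

$$\mathrm{Reg}_T\ge c_\beta\big(d^{2\beta-2}B^3T^{\beta+2}\big)^{1/(2\beta+1)}.$$

*(b) One-point feedback, $d\ge2$, losses in $\mathcal S(\mu,\kappa\mu)$ for any $\mu>0$, $\kappa\ge C$, and $T\ge Cd^2\kappa^3$: $\ \mathrm{Reg}_T\ge c\,d\kappa^{3/2}\sqrt T$.*

*(c) One-point feedback, $d=2$, convex $(1/D)$-Lipschitz losses with values in $[0,1]$, and $T\ge C$: $\ \mathrm{Reg}_T\ge cT$.*

*(d) Feedback consisting only of an unbiased estimate of $\nabla f_t(y_t)$ of norm at most $1/D$, with $d=2$, convex $(1/D^2)$-smooth losses, and $T\ge C$: $\ \mathrm{Reg}_T\ge cT^{2/3}$.*

By (a), no $\widetilde O(T^{2/3})$ one-point bound for smooth losses can be free of geometric constants. By (d) and Theorem 3, two exact values give a strictly better uniform exponent than a bounded stochastic gradient. In Euclidean space both give $\sqrt T$.

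## 7 LIMITATIONS AND CONCLUSION

The algorithms need full knowledge of the domain. They store weights on very large sets, of size exponential in a power of $T$ in Theorems 1 and 3. We do not know whether the same rates can be reached efficiently. The dimension dependence is also open: for one-point feedback with $\beta=2$, it lies between $d^{2/5}$ and $d^{3/5}$. Theorem 3 uses noiseless values at arbitrarily close points.

Optimality here means uniformity over manifolds. On one fixed manifold, a bound with geometric constants can beat $T^{4/5}$ for large $T$, as that of Anonymous (2026) does when its hypotheses hold.

Within this scope, smoothness of the losses replaces curvature, injectivity-radius and barrier assumptions. With two queries the exponent of $T$ stays at $1/2$. With one query it is exactly $4/5$, and it decreases to $1/2$ as the order of smoothness grows.

## A PROOFS

### A.1 Verifying Assumptions

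Let $f$ be a convex loss with values in $[0,1]$ that is $C^1$ and $H$-smooth along geodesics, on a domain of diameter $D$. Segments have speed at most $D$, so $f\in\mathcal F_2(\max\{1,HD^2\})$.

The covariance-tracking problem of Anonymous (2026) satisfies Assumption 3. A spectral window of positive definite matrices is compact and geodesically convex in the affine-invariant metric, whose sectional curvature lies in $[-1,0]$. Let the target $Y$ lie in the window. By Hessian comparison, $d_{\mathcal M}(\cdot,Y)^2/D^2$ has Hessian between $2/D^2$ and $2(1+D)/D^2$. Theorem 2 applies with $\kappa=1+D$ and gives $\widetilde O(\sqrt T)$ one-point regret on the closed window, with no condition on the iterates.

### A.2 Dominating Sets

**Lemma 2 (Nets for a function space).** *Let $E$ be a vector space of bounded functions on a set $V$, with $\dim E\le m$, and let $\rho>0$. There is $N\subset V$ with $|N|\le(1+2/\rho)^m$ such that every $v\in V$ has some $v'\in N$ with $|P(v)-P(v')|\le\rho\|P\|_\infty$ for all $P\in E$.*

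*Proof.* The evaluation functionals lie in the unit ball of $(E,\|\cdot\|_\infty)^*$. Take a maximal $\rho$-separated family of them and compare volumes. □

*Proof of Proposition 1.* In each case we find $r\in(0,1]$ and finite sets $N_x\subset V_x$ with the following property. For all $x,u\in\mathcal K$, there is $v'\in N_x$ such that every $f$ in the class satisfies

$$f(\mathrm{Exp}_x(rv'))-f(u)\le(1-r)\big(f(x)-f(u)\big)+r\epsilon/2.\tag{3}$$

Given this, fix $x_0\in\mathcal K$ and let $n=\lceil r^{-1}\log(2/\epsilon)\rceil$. Let $Z$ consist of the endpoints of all $n$-step walks from $x_0$ with steps $x\mapsto\mathrm{Exp}_x(rv')$, $v'\in N_x$. Iterating (3) gives, for each $u$, one endpoint $z$ with $f(z)-f(u)\le e^{-rn}+\epsilon/2\le\epsilon$ for all $f$. Moreover $\log|Z|\le n\sup_x\log|N_x|$.

To prove (3), choose $v\in V_x$ with $\mathrm{Exp}_xv=u$.

(a) Let $r=(\epsilon/(6B))^{1/(\beta-1)}$ and $\tau=Br^\beta=r\epsilon/6$. By (1), the polynomial $w\mapsto P_{f,x}(rw)$ is bounded by $2$ in absolute value on $V_x$. Apply Lemma 2 to the polynomials of degree at most $k$, with $\rho=\tau/2$. Using (1) at both $v$ and $v'$,

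$$f(\mathrm{Exp}_x(rv'))\le f(\mathrm{Exp}_x(rv))+3\tau\le(1-r)f(x)+rf(u)+r\epsilon/2.$$

Here $|N_x|\le(1+4/\tau)^m$, which gives the stated size.

(b) Let $r=1/\kappa$. For a segment $\gamma$ with initial velocity $w$, strong convexity gives $f(\gamma(0))+f(\gamma(1))-2f(\gamma(1/2))\ge\mu\|w\|^2/4$. Hence, if the class is nonempty,

$$\mu\|w\|^2\le8\qquad(w\in V_x).\tag{4}$$

Let $Q_f(w)=\langle\nabla f(x),w\rangle+\frac\mu2\|w\|^2$. These functions lie in a space of dimension $d+1$. Strong convexity, smoothness and (4) give

$$Q_f(w)\le f(\mathrm{Exp}_xw)-f(x)\le Q_f(w)+4\kappa,$$

so $|Q_f|\le5\kappa$ on $V_x$. Apply Lemma 2 with $\rho=\epsilon/(10\kappa)$. Since $Hr=\mu$,

$$f(\mathrm{Exp}_x(rv'))\le f(x)+rQ_f(v')\le f(x)+rQ_f(v)+r\epsilon/2.$$

Now $Q_f(v)\le f(u)-f(x)$ gives (3), with $|N_x|\le(1+20\kappa/\epsilon)^{d+1}$. □

### A.3 Proof of the One-Point Inequality

We use the following standard fact twice. Suppose finitely many adapted sequences $Y_t(z)$, indexed by $z\in Z$, satisfy $\mathbb E_te^{\eta Y_t(z)}\le1$. Then

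$$\mathbb E\max_z\sum_tY_t(z)\le\eta^{-1}\log\sum_z\mathbb Ee^{\eta\sum_tY_t(z)}\le\eta^{-1}\log|Z|.\tag{5}$$

*Proof of Proposition 2.* Put $\vartheta=2\eta M$. Since $T\ge2M\Lambda$, we have $\vartheta\le1/2$. We drop the index $t$ within a round.

*Step 1: moments.* Let $K(z,w)=\phi(z)^\top\Sigma^{-1}\phi(w)$. This kernel vanishes unless $z$ and $w$ are in the same group. It satisfies

$$\sum_wq(w)K(z,w)\phi(w)=\phi(z),\qquad\sum_wq(w)K(z,w)^2=s(z).$$

For each group $A$, the sum $\sum_{z\in A}q(z)s(z)$ is the rank of its block, hence at most $m$. Since $q\ge\vartheta\pi$ and $q\ge p/2$,

$$s(z)\le\frac1{2\eta},\qquad|\hat\ell(z)|\le\frac1{2\eta},\qquad\mathbb E_t\hat\ell(z)^2\le s(z),\qquad\langle p,s\rangle\le2M.$$

*Step 2: bias.* Let $A=A(z)$. By Cauchy–Schwarz, $\sum_{w\in A}q(w)|K(z,w)|\le\sqrt{q(A)s(z)}$. The constant feature gives $\sum_{w\in A}q(w)K(z,w)=1$. Hence $q(A)s(z)\ge1$, and in particular $s(z)\ge1$.

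The kernel reproduces the linear part in (2), so

$$|\mathbb E_t\hat\ell(z)-\ell(z)|\le\varepsilon(z)\big(\sqrt{q(A)s(z)}+1\big)\le b(z).$$

Cauchy–Schwarz within each group also gives $\langle q,b\rangle\le2\sqrt m\,\langle q,\varepsilon\rangle$. Using $(1-\vartheta)p\le q$ and $4\sqrt m\,\varepsilon\le1$, we obtain $2\langle p,b\rangle\le4\sqrt m\,\langle p,\varepsilon\rangle+2\vartheta$. Therefore

$$\mathbb E_t\langle p,c\rangle\ge\langle p,\ell\rangle-\eta\langle p,s\rangle-2\vartheta\ge\langle p,\ell\rangle-6\eta M.\tag{6}$$

*Step 3: exponential weights.* Both $\eta s+b$ and $4\sqrt m\,\varepsilon$ lie in $[0,\sqrt s]$, so $|c-\hat\ell|\le\sqrt s$. It follows that $|\eta c|\le1$ and $\mathbb E_t\langle p,c^2\rangle\le4\langle p,s\rangle\le8M$. The usual potential argument, with $e^{-y}\le1-y+y^2$ for $|y|\le1$, gives

$$\sum_t\langle p_t,c_t\rangle-\min_z\sum_tc_t(z)\le\frac\Lambda\eta+\eta\sum_t\langle p_t,c_t^2\rangle.\tag{7}$$

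Steps 1 and 2 also give $\mathbb E_te^{\eta\hat\ell(z)}\le\exp\big(\eta\ell(z)+\eta b(z)+\eta^2s(z)\big)$. Hence (5) applies to $Y=c-\ell-4\sqrt m\,\varepsilon$. Combining it with (6) and (7),

$$\mathbb E\max_z\sum_t\big[\langle p_t,\ell_t\rangle-\ell_t(z)-4\sqrt m\,\varepsilon_t(z)\big]\le\frac{2\Lambda}\eta+14\eta MT.\tag{8}$$

*Step 4: from scores to losses.* Convexity gives $\ell(z)\ge f(x)+\delta\langle\nabla f(x),v_z\rangle$. By Lemma 1, $f(x)\le\langle p,\ell\rangle$. Substituting this into the definition of $\Delta$,

$$\delta\big(\langle p,\ell\rangle-f(z)\big)+\Delta(z)\le\langle p,\ell\rangle-\ell(z).$$

Also $\mathbb E_tf(y)=\langle q,\ell\rangle\le\langle p,\ell\rangle+2\eta M$. Divide (8) by $\delta$ and add this last cost. The left side in the proposition is then at most

$$\delta^{-1}\big(2\Lambda/\eta+16\eta MT\big)=8\sqrt2\,\delta^{-1}\sqrt{M\Lambda T}.\qquad\square$$

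### A.4 Rate Calculation

Regret never exceeds $T$. If $T<2M\Lambda$, the right side in Proposition 2 exceeds $T$, so the bounds below hold for any play. We may therefore assume $T\ge2M\Lambda$. In both proofs, $\Lambda$ is the bound on $\log|Z|$ from Proposition 1.

*Proof of Theorem 1.* Set

$$\epsilon=\big(m^{2\beta-1}B^3T^{1-\beta}\big)^{1/(2\beta+1)}.$$

If $\epsilon>1$, the claim is trivial. Otherwise $\log(2B/\epsilon)\le C_\beta\log T$.

Take the $\epsilon$-dominating set of Proposition 1(a). Use the polynomial model, for which $M=m$, and choose $\delta$ so that $4\sqrt m\,B\delta^{\beta-1}=\epsilon$. Then $4\sqrt m\,\varepsilon_t=\epsilon\delta\le1$. Domination holds for all losses at once, so it applies to the random hindsight minimizer. Proposition 2 gives

$$\mathrm{Reg}_T\le2\epsilon T+C_\beta\,m^{\frac{2\beta-1}{2(\beta-1)}}(B/\epsilon)^{\frac3{2(\beta-1)}}\sqrt T\log T=2\epsilon T+C_\beta\,\epsilon T\log T.\qquad\square$$

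*Proof of Theorem 2.* Take the set of Proposition 1(b) with $\epsilon=1/T$. Use $\psi_t(z)=(1,v_{t,z})$, so $m=d+1$, and set $\delta=1/(16\kappa\sqrt m)$.

The linearization error of $\ell_t(z)$ is at most $H\delta^2\|v_{t,z}\|^2/2$, which is at most $4\kappa\delta^2$ by (4). Let $\varepsilon_t(z)$ be the least number of the form $4\kappa\delta^22^{-j}$, with $0\le j\le\lceil\log_2T\rceil$, that is at least $H\delta^2\|v_{t,z}\|^2/2$.

Then $M\le Cm\log T$ and $4\sqrt m\,\varepsilon_t\le\delta$. Also $\varepsilon_t(z)\le H\delta^2\|v_{t,z}\|^2+4\kappa\delta^2/T$, so

$$4\sqrt m\,\varepsilon_t(z)\le\frac{\mu\delta}4\|v_{t,z}\|^2+\frac\delta T\le\Delta_t(z)+\frac\delta T.$$

The last step is strong convexity, since $\delta\le1/2$. Proposition 2 now gives $\mathrm{Reg}_T\le2+192\kappa\sqrt{mM\Lambda T}$, where $\Lambda\le Cd\kappa\log^2(\kappa T)$. □

### A.5 Proof of the Two-Point Results

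**Lemma 3 (Feasible finite differences).** *Under Assumption 1, suppose $\mathcal K$ has nonempty interior. For every $x\in\mathcal K$, $\zeta\in T_x\mathcal M$ and $\epsilon>0$, there are $y^\pm\in\mathcal K$ and $\rho>0$ such that all $f\in\mathcal F_2(B)$ satisfy*

$$\Big|\frac{f(y^+)-f(y^-)}\rho-\langle\nabla f(x),\zeta\rangle\Big|\le\epsilon,\qquad f(y^\pm)\le f(x)+\epsilon.$$

*Proof.* The cut locus of $x$ is closed and has measure zero, so some nonempty open subset of $\mathcal K$ avoids it. Each point of this subset is joined to $x$ by a unique minimizing geodesic, which must be a segment. Away from the cut locus, $\mathrm{Exp}_x$ has a smooth inverse. Hence $V_x$ contains an open ball.

Choose $v^\pm\in V_x$ with $v^+-v^-=\tau\zeta$ for some $\tau>0$. Put $y^\pm=\mathrm{Exp}_x(sv^\pm)$ and $\rho=s\tau$. By (1), the error is at most $2Bs/\tau$. By convexity, $f(y^\pm)\le f(x)+s$. Take $s$ small. □

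*Proof of Theorem 3.* Divide distances by $2D$ and losses by $2LD$. Then $\|g_t\|\le1$, $\|v_{t,z}\|\le1/2$ and $\|w_t(a)\|\le1$. Up to additive constants, which do not affect the algorithm, the losses lie in $\mathcal F_2(B)$ with $B=1+HD/L$. It suffices to prove the bound $Cd^{5/4}\sqrt{BT}\log^{5/2}T$ in these units.

Set

$$J=\Big\lfloor\tfrac12\log_2\frac{T}{d^{5/2}B\log^3T}\Big\rfloor.$$

If $J<1$, the bound is trivial. Otherwise let $Z_j$ be the union of the sets of Proposition 1(a) for $\epsilon=2^{-1},\dots,2^{-j}$. Then

$$\log|Z_{j-1}\times Z_j|\le\Lambda_j:=CdB2^j\log^2T.$$

For a link $a=(z,z')$, write $\ell_t(a)=\langle g_t,w_t(a)\rangle=h_t(z')-h_t(z)$. Below, $X_t^j$ and $c_t^j$ denote the values computed from exact derivatives. We omit $t$ within a round.

*Step 1: the estimator.* For all $i,i'$, including $i=i'$, we have $\mathbb E_\sigma\big[\sigma(g_i+\sigma g_{i'})^2\big]=2g_ig_{i'}$. Therefore

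$$\mathbb E_tX^j(a)=\ell(a)+\lambda_j\ell(a)^2.\tag{9}$$

Next, $(g_i+\sigma g_{i'})^4\le8(g_i^2+g_{i'}^2)$ and $\|w\|\le1$. In the basis of level $j$, this gives

$$\mathbb E_tX^j(a)^2\le\big(2Jd+8J\lambda_j^2d^2\big)\sum_ig_i^2w_i(a)^2\le4Jd\sum_ig_i^2w_i(a)^2.$$

That basis diagonalizes the second-moment matrix of $w(a)$ under $p^j$. So the $p^j$-mean of the last sum is exactly $\langle p^j,\ell^2\rangle$, and

$$\mathbb E_t\langle p^j,(X^j)^2\rangle\le4Jd\,\langle p^j,\ell^2\rangle.\tag{10}$$

Finally, $\eta_j|X^j|\le\max\{\lambda_j/4,\lambda_j^2d/2\}\le1/16$. Thus $c^j$ is uniformly continuous in the measured derivative near its true value. By Lemma 3, we can choose the queries so that each computed $c^j(a)$ is within $1/(JT)$ of its exact value, and so that $f_t(y_t^\pm)\le f_t(x_t)+1/T$.

*Step 2: mirror descent.* Let $\mathcal D(p',p)=\sum_j\eta_j^{-1}\mathrm{KL}(p'^j\,\|\,p^j)$, and let $\tilde c_t^j$ be the computed values. All link marginals of $p_{t+1}$ are positive. Otherwise, mixing in a little of $p_t$ would decrease the objective at an infinite rate. First-order optimality therefore gives, for every distribution $p'$ on chains,

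$$\sum_j\langle p_{t+1}^j,\tilde c_t^j\rangle+\mathcal D(p_{t+1},p_t)\le\sum_j\langle p'^j,\tilde c_t^j\rangle+\mathcal D(p',p_t)-\mathcal D(p',p_{t+1}).$$

By the Gibbs variational principle, the left side is at least $-\sum_j\eta_j^{-1}\log\langle p_t^j,e^{-\eta_j\tilde c_t^j}\rangle$.

Define $\Gamma_t^j=-\eta_j^{-1}\log\langle p_t^j,e^{-\eta_jc_t^j}\rangle$. Take $p'$ to be a point mass at a chain with links $a_1,\dots,a_J$, and sum over $t$. Replacing $\tilde c$ by $c$ costs at most $1$ on each side. So, pathwise and for every chain,

$$\sum_{t,j}\Gamma_t^j\le\sum_{t,j}c_t^j(a_j)+\sum_j\frac{\Lambda_j}{\eta_j}+2.\tag{11}$$

*Step 3: a second-order bound.* We have $e^{-\eta_jc^j}=1/(1+\eta_jX^j)$, and $1/(1+y)\le1-y+2y^2$ for $y\ge-1/2$. Hence $\Gamma^j\ge\langle p^j,X^j\rangle-2\eta_j\langle p^j,(X^j)^2\rangle$. By (9), (10) and $\lambda_j=8Jd\eta_j$,

$$\mathbb E_t\sum_j\Gamma^j\ge\sum_j\langle p^j,\ell\rangle=\big\langle g,\ \mathbb E_{p}\,v_{z_J}\big\rangle=0.$$

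The first equality telescopes along the chain, and the second is Lemma 1.

By (9), $\mathbb E_te^{\eta_jc^j(a)}=1+\eta_j\big(\ell(a)+\lambda_j\ell(a)^2\big)$. Thus (5) applies at each level to $Y=c^j-\ell-\lambda_j\ell^2$. Together with (11),

$$\mathbb E\max_{\text{chains}}\Big[-\sum_th_t(z_J)-\sum_j\lambda_j\sum_t\ell_t(a_j)^2\Big]\le2\sum_j\frac{\Lambda_j}{\eta_j}+2.\tag{12}$$

*Step 4: choosing a chain.* This step is pathwise. Let $u$ be a hindsight minimizer, and put $r_t=f_t(u)-f_t(x_t)$. For each $j$, choose $z_j\in Z_j$ dominating $u$. Convexity and domination give

$$h_t(z_j)\le f_t(z_j)-f_t(x_t)\le r_t+2^{-j}.$$

Let $S_j=\sum_t(r_t-h_t(z_j))$, and let $S=S_{j^*}$ be the largest of these numbers. Then $S\ge-T2^{-J}$. Since $|y|=y+2\max\{-y,0\}$,

$$\sum_t|r_t-h_t(z_j)|\le S+2T2^{-j}.$$

Use the chain $(*,z_1,\dots,z_{j^*},z_{j^*},\dots,z_{j^*})$, which is valid because the sets are nested. We claim that all its links satisfy

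$$\sum_t\ell_t(a_j)^2\le2S+6T2^{-j}.$$

For $2\le j\le j^*$, this follows from $\ell^2\le|\ell|$ and the triangle inequality. For $j=1$, the right side is at least $2T$. For $j>j^*$, the left side is zero and the right side is nonnegative.

The last point of this chain is $z_{j^*}$, and $-\sum_th_t(z_{j^*})=-\sum_tr_t+S$. Also $\sum_j\lambda_j\le1/2$. The bracket in (12) is therefore at least

$$-\sum_tr_t+S\Big(1-2\sum_j\lambda_j\Big)-6T\sum_j\lambda_j2^{-j}\ \ge\ -\sum_tr_t-3JT2^{-J}.$$

The quantity $-\sum_tr_t$ is the regret of the centers, and the queries add at most $1$. We conclude that

$$\mathrm{Reg}_T^{(2)}\le CJ^2d^{5/2}B2^J\log^2T+3JT2^{-J}+3\le Cd^{5/4}\sqrt{BT}\log^{5/2}T.\qquad\square$$

### A.6 Proof of the Lower Bounds

Let $\mathbb H^2=\{(u,h):h>0\}$ with metric $(du^2+dh^2)/h^2$. Let $\mathbb B_R$ be the closed disc of radius $R$ about $o=(0,1)$. For $\xi\in[0,1]$, consider the Busemann function

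$$\mathsf b_\xi(u,h)=\log\frac{(u-\xi)^2+h^2}{h}.$$

Its gradient has norm $1$. Along a unit-speed geodesic it satisfies $\mathsf b''=1-(\mathsf b')^2$. Hence it is convex and $1$-smooth, and each higher derivative along the geodesic is bounded by a constant depending only on its order. On $\mathbb B_R$ we have $|\mathsf b_\xi|\le R+1$ and $\min\mathsf b_\xi=\mathsf b_\xi(o)-R\le1-R$.

*Standard noise* has density $4\cos^2(2\pi y)$ on $[-1/4,1/4]$. The derivative of the square root of this density has squared $L^2$ norm $4\pi^2$. Consequently, two translates of a vector of independent standard noises, at Euclidean distance $s$, have Hellinger affinity at least $1-2\pi^2s^2$.

**Lemma 4 (Slow localization).** *There are absolute constants $c_0,R_0>0$ with the following property. Let $R_0\le R\le T$ and $a=c_0\sqrt{R/T}$, and let $\xi$ be uniform on $[0,1]$. A learner makes $T$ adaptive queries $x_t\in\mathbb B_R$. Each returns $a(\mathsf b_\xi,\nabla\mathsf b_\xi)(x_t)\in\mathbb R^3$, in a fixed orthonormal frame, plus independent standard noise in each coordinate. Then*

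$$\mathbb E\sum_{t=1}^T\Big(\mathsf b_\xi(x_t)-\min_{\mathbb B_R}\mathsf b_\xi\Big)\ge\frac{RT}8.$$

*Proof.* Put $\theta=2^{-7}$, $R_0=256/\theta^2$ and $n=32T/(\theta^2R)$. Then $1\le n\le T/8$ and $a^2n=32c_0^2/\theta^2$.

Fix an integer $j\ge0$ and let $w=2^{-j}$. Let $\xi_j$ be the midpoint of the dyadic interval of length $w$ containing $\xi$. For $x=(u,h)$, let $\varrho$ and $\varrho_j$ be the Euclidean distances from $x$ to $(\xi,0)$ and $(\xi_j,0)$. Then $|\varrho-\varrho_j|\le w/2$. Define

$$\mathsf b^j(x)=\log\frac{\varrho_j^2+w^2}h,\qquad\omega_j(x)=\frac{w^2}{\varrho_j^2+w^2},\qquad\chi_j(x)=\frac{w^2}{\varrho^2+w^2}.$$

*Step 1: a reference signal.* Let $e_j=(\mathsf b_\xi-\mathsf b^j)^2+\|\nabla\mathsf b_\xi-\nabla\mathsf b^j\|^2$. We claim that for each fixed $x$,

$$\mathbb E[e_j(x)\mid\xi_j]\le C\omega_j(x).\tag{13}$$

Suppose first that $\varrho_j\ge w$. Then $|\mathsf b_\xi-\mathsf b^j|\le2|\log(\varrho/\varrho_j)|+w^2/\varrho_j^2\le3w/\varrho_j$. Since $h\le\min\{\varrho,\varrho_j\}$, the gradient difference has norm at most

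$$2h\Big(\frac{w}{2\varrho\varrho_j}+\frac{w^2}{\varrho_j^3}\Big)\le\frac{3w}{\varrho_j}.$$

As $w^2/\varrho_j^2\le2\omega_j$, (13) follows.

Now suppose $\varrho_j<w$. Then $\omega_j\ge1/2$ and the gradient difference is at most $4$. Also $e^{\mathsf b_\xi-\mathsf b^j}$ lies between $(u-\xi)^2/(2w^2)$ and $9/4$. Given $\xi_j$, the variable $(u-\xi)/w$ is bounded by $3/2$ and has density at most $1$. Since $\log^2$ is integrable at $0$, (13) follows again.

*Step 2: queries at one scale.* Let $\tau$ be the first $t$ with $\sum_{s\le t}\omega_j(x_s)\ge n$, or $T$ if there is none. Then $\sum_{t\le\tau}\omega_j(x_t)\le2n$. Define the event

$$A_j=\Big\{\sum_{t\le\tau}\omega_j(x_t)\mathbf 1[\varrho(x_t)<\theta w]\ge n/2\Big\}.$$

Let $P$ be the law of the experiment stopped at $\tau$. Let $Q$ be the law when the observations use $\mathsf b^j$ instead of $\mathsf b_\xi$. Under $Q$, the queries are independent of $\xi$ given $\xi_j$. Each query then has $\varrho<\theta w$ with conditional probability at most $2\theta$. By Markov's inequality, $Q(A_j)\le8\theta=1/16$.

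Put $\iota_t=2\pi^2a^2e_j(x_t)$. By (13), $\mathbb E_Q\sum_{t\le\tau}\iota_t\le Ca^2n$.

Let $P'$ use the observations of $P$ as long as $\sum_{s\le t}\iota_s\le2^{-11}$, and those of $Q$ afterwards. Condition on $\xi$ and on the learner's random seed. Each $\iota_t$ is known before observation $t$, so backward induction shows that $P'$ and $Q$ have affinity at least $1-2^{-11}$. Their total variation distance is therefore at most $2^{-5}$.

The laws $P$ and $P'$ agree on the event $\{\sum_{t\le\tau}\iota_t\le2^{-11}\}$. Hence, for small enough $c_0$,

$$P(A_j)\le Q(A_j)+Q\Big(\sum_{t\le\tau}\iota_t>2^{-11}\Big)+2^{-5}\le\frac3{32}+2^{11}Ca^2n\le\frac18.$$

*Step 3: summing over scales.* We always have $\chi_j\ge\omega_j/2$. If $\varrho\ge\theta w$, then

$$\chi_j-\chi_{j+1}=\chi_j\,\frac{3\varrho^2}{4\varrho^2+w^2}\ge\theta^2\omega_j.$$

Let $E$ be the event that at least $T/2$ queries have $\mathsf b_\xi(x_t)<-R/2$. Since $\mathsf b_\xi\ge\log\varrho$, such queries have $\varrho<e^{-R/2}$. For $0\le j\le R/2$ they satisfy $\varrho_j\le3w/2$, and so $\omega_j\ge1/4$. On $E$, the threshold $n\le T/8$ is therefore reached.

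It follows that $\sum_t(\chi_j-\chi_{j+1})(x_t)\ge\theta^2n/2$ on $E\setminus A_j$. At each point the differences $\chi_j-\chi_{j+1}$ are nonnegative and sum to at most $1$. Summing over $0\le j\le R/2$ and taking expectations,

$$T\ge\frac R2\cdot\frac{\theta^2n}2\Big(\Pr(E)-\frac18\Big)=8T\Big(\Pr(E)-\frac18\Big).$$

Thus $\Pr(E)\le1/4$. Outside $E$, at least $T/2$ queries have excess at least $R/2-1$. The expected total is at least $\frac38T(R/2-1)\ge RT/8$. □

*Proof of Theorem 4.* Let $\bar d=\lfloor d/2\rfloor$, and take

$$\mathcal M=(\mathbb H^2)^{\bar d}\times\mathbb R^{d-2\bar d},\qquad\mathcal K=\mathbb B_R^{\bar d}\times[0,1]^{d-2\bar d}.$$

Draw independent uniform $\xi^1,\dots,\xi^{\bar d}\in[0,1]$ and independent standard noises $N_t$. With $a=c_0\sqrt{R/T}$, set

$$f_t(x)=\frac12+a\sum_{i=1}^{\bar d}\mathsf b_{\xi^i}(x^i)+N_t.$$

These losses take values in $[0,1]$ whenever $\bar daR\le1/8$. Given all the other parameters, the learner's behavior on factor $i$ is a strategy of the kind covered by Lemma 4. Summing over the factors,

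$$\mathrm{Reg}_T\ge\bar d\,aRT/8.\tag{14}$$

(a) A segment has speed at most $2R$ in each hyperbolic factor. The Hölder constant in Assumption 2 is therefore at most $C_\beta\bar daR^\beta$. Choose $R$ to make this equal to $B$:

$$R=\big(B\sqrt T/(c_0C_\beta\bar d)\big)^{2/(2\beta+1)}.$$

For large $T$ we have $R_0\le R\le T$ and $\bar daR=BR^{1-\beta}/C_\beta\le1/8$. Substituting into (14) proves the claim. For $\beta=2$, the losses are $a$-smooth and $aD^2\le CB$, so the bound also holds under the usual metric definition of smoothness.

(b) Take $R=\kappa/16$. Add to each loss the known function $a\,d_{\mathcal M}(x,\mathbf o)^2/(16R)$, where $\mathbf o$ has coordinate $o$ in each hyperbolic factor and $0$ in the flat factor.

On $\mathcal K$, the Hessian of $\frac12d_{\mathcal M}(\cdot,\mathbf o)^2$ lies between $1$ and $R+1$. The new losses therefore have Hessian between $a/(8R)$ and $2a$, a ratio of $\kappa$. They take values in $[0,1]$ when $T\ge Cd^2\kappa^3$.

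The added term is nonnegative for the learner. For a comparator with flat coordinate $0$, it costs at most $\bar daR/16$ per round. Hence $\mathrm{Reg}_T\ge\bar daRT/16\ge cd\kappa^{3/2}\sqrt T$. Rescaling the metric produces any prescribed $\mu$.

(c) Take $d=2$ and choose $R$ so that $aR=1/8$. The losses are $a$-Lipschitz with $aD=1/4$, and (14) gives $\mathrm{Reg}_T\ge T/64$.

(d) Take $d=2$ and choose $R$ so that $a=1/(4R)$. Then $R=(T/(16c_0^2))^{1/3}$. Use the fixed loss $f=\frac12+(a/R)\mathsf b_\xi$, which is $(1/D^2)$-smooth because $D=2R$.

Return $R^{-1}(a\nabla\mathsf b_\xi+N)$, where $N$ has two independent standard noise coordinates. This estimate is unbiased, and its norm is at most $(a+\sqrt2/4)/R\le1/D$. Lemma 4 gives $\mathrm{Reg}_T\ge aT/8=T/(32R)\ge cT^{2/3}$. □

## B RELATED WORK AND POSITIONING

In Euclidean space, one-point gradient estimation gives $T^{3/4}$ regret for Lipschitz losses (Flaxman et al., 2005). Barrier methods give $\widetilde O(T^{2/3})$ for smooth losses (Saha & Tewari, 2011) and $\widetilde O(\sqrt T)$ for smooth strongly convex losses (Hazan & Levy, 2014). The minimax rate for general bounded convex losses is at most $\widetilde O(d^{3/2}\sqrt T)$ (Bakhtiari et al., 2026). Two queries give $\sqrt T$ (Agarwal et al., 2010; Shamir, 2017). We do not improve these Euclidean bounds.

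On manifolds, Wang et al. (2023) obtain one-point rates $T^{3/4}$ and $T^{2/3}$ for convex and strongly convex Lipschitz losses, and a two-point rate $\sqrt T$. Further two-point results are due to Hu et al. (2023b) and Sahinoglu & Shahrampour (2025b). The closest paper is Anonymous (2026), whose adversary model and scalar surrogates we adopt. All of these bounds depend on curvature.

Curvature-free regret is known on Hadamard manifolds when the whole loss is observed (Roux et al., 2025; Hu et al., 2026). It is also known for gradient feedback under the stronger condition of horospherical convexity (Sahinoglu & Shahrampour, 2025a). We know of no earlier curvature-free bandit bound for smooth geodesically convex losses.

Table 2: The closest guarantees. Logarithms and dimension factors are omitted.

| Work | Feedback | Convex losses | Geometric requirements | Regret |
|---|---|---|---|---|
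| Wang et al. (2023) | One / two values | Lipschitz | Curvature bounds; homogeneity or symmetry | $T^{3/4}$ / $\sqrt T$ |
| Anonymous (2026) | One / two values | Smooth | Curvature and normal-tube bounds; barrier; interior iterates | $T^{2/3}$ / $\sqrt T$ |
| Roux et al. (2025) | Whole loss | Lipschitz | Hadamard | $\sqrt T$ |
| Theorem 1 | One value | Bounded, smooth | Assumption 1 | $T^{4/5}$ |
| Theorem 2 | One value | Bounded, condition number $\kappa$ | Assumption 1 | $\kappa^{3/2}\sqrt T$ |
| Theorem 3 | Two values | Lipschitz, smooth | Assumption 1; nonempty interior | $\sqrt T$ |

The interaction of smoothness with curvature was observed in offline optimization. Criscitiello & Boumal (2023) show that a smooth convex function on a large hyperbolic ball has a small optimality gap, and they discuss curvature-free rates for gradient descent. Hamilton & Moitra (2021) showed that noisy queries locate a point in the hyperbolic plane slowly. Lemma 4 follows their idea and tracks the dependence on a weak signal.

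Several of our tools adapt known ones.

- The walk in Proposition 1 is a geodesic form of greedy sparsification (Clarkson, 2010).
- Hu et al. (2023a) aggregate experts through a Fréchet mean.
- Querying a point contracted toward a center, at a cost of $1/\delta$, is modeled on the kernel inequality of Bubeck et al. (2021).
- Algorithm 1 uses design-based exponential weights (Bubeck et al., 2012) and the bonus of Bartlett et al. (2008). The factor $\sqrt m$ for misspecification is familiar from Lattimore et al. (2020).
- Algorithm 2 draws on online chaining (Gaillard & Gerchinovitz, 2015) and on entropy over components (Koolen et al., 2010). Its squared penalties follow Cesa-Bianchi et al. (2007), and its logarithmic loss transform follows Neu (2015).

The new ingredients are dominating sets whose size is bounded independently of the metric, and the argument of Appendix A.5, which makes one-sided domination sufficient for chaining with two queries.
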